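# An Armijo Descent Algorithm for Switched-Mode Systems: Global Convergence, and Conditions for a Linear Rate at Sliding Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an integral cost over the mode schedules of a nonlinear switched system with $C^2$ data and bounded trajectories. The Armijo algorithm of Wardi, Egerstedt and Hale drives the optimality function $D_\sigma$ to zero along a subsequence, with no rate. We give a descent algorithm on finite schedules for which $\sum_k D_{\sigma_k}^2<\infty$ from every starting point. Our main result is that it converges linearly near a relaxed minimizer, which may contain sliding modes, under three conditions. The cost must grow quadratically in the integrated control. Either the differences of the vector fields must commute, or at most two modes may be optimal at a time. Finally, a non-strict Kelley inequality must hold. Neither convexity nor a finite arc structure is assumed. Accuracy $\epsilon$ in the cost then takes $O(\log(1/\epsilon))$ iterations and $O(\epsilon^{-1/2})$ switchings, and the latter order is optimal when a sliding mode is present.

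**Keywords.** Switched-mode systems, Armijo step size, sliding modes, Goh transformation, linear convergence.

## I. Introduction

Consider the switched system
$$\dot x=f_{v(t)}(x),\qquad x(0)=x_0\in R^n, \tag{1}$$
where the mode $v(t)$ lies in $V=\{1,\dots,m\}$, $m\ge2$, and changes finitely often on $[0,T]$. We seek a schedule $\sigma$ of modes that minimizes
$$J=\int_0^T L(x)\,dt. \tag{2}$$
The infimum is often approached only by ever faster switching. The limiting control then mixes several modes on a set of positive measure, and we say that it has a *sliding mode*.

Needle-variation algorithms change modes at times where the insertion gradient is negative [2], [3]. Let $D_\sigma\le0$ be the infimum of that gradient. Wardi, Egerstedt and Hale [1] change many modes at once, on a set whose measure is selected by an Armijo rule. They prove a sufficient-descent inequality and deduce that $\limsup_k D_{\sigma_k}=0$, assuming that the best mode to insert changes only finitely often in time. They note that the full limit need not hold, and their experiments slow down while a sliding mode is being built.

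Caldwell and Murphey [4] analyze a projection method, assuming that the switching functions have finitely many critical points. For related set-modification methods, [5], [6], [7] prove that the integral of the residual in the minimum principle tends to zero. This is weaker than convergence of its supremum $|D_\sigma|$. Another approach is to solve a relaxed problem and round the solution [10], [11]. On convex relaxed problems the conditional gradient method has rate $O(1/k)$. It converges linearly if the *linearized* cost grows quadratically [8], [9], a condition that excludes sliding modes. The fast methods for singular arcs in [12], [13], [14] presuppose a finite arc structure and compute relaxed controls. We know of no linear rate for a descent method on schedules in the presence of sliding modes.

Our approach is to measure a change of control by the $L^2$ norm of its time integral. An exchange between two modes is small in this norm when its opposite parts alternate quickly, even if it affects a large set. We show that the cost is smooth in this norm along such exchanges, and we combine them with a modified insertion step. For $C^2$ data and bounded trajectories we prove the following.

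1) From every initial schedule, $\sum_kD_{\sigma_k}^2<\infty$. Hence $D_{\sigma_k}\to0$, and only $O(\epsilon^{-2})$ iterates have $|D_{\sigma_k}|>\epsilon$ (Proposition 1). Nothing is assumed about the switching functions.

2) Near a relaxed minimizer satisfying the growth, commutation and sign conditions of Assumption 2, the convergence is linear (Proposition 3).

3) Under the same conditions, the iterates have excess cost $O(N^{-2})$, where $N$ is their number of switchings. If the minimizer has a sliding mode, no schedules near it achieve a better order (Proposition 3).

Several tools are borrowed. The integrated control is Goh's variable [15], and it underlies the growth conditions of [16] and the rounding estimates of [11]. The mesh rule follows Polak's adaptive-precision schemes [17], and backtracking against a quadratic model is as in [18]. Deriving a linear rate from an error bound is standard [19]. Our main task is to obtain such a bound from growth without convexity. For this we adapt a truncation device from obstacle problems [20] and the idea that switching points contribute curvature [21].

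Section II sets up the problem. Section III presents the algorithm and its global convergence, and Section IV proves the linear rate. Section V gives examples and limitations, and the appendix proves two perturbation lemmas.

## II. Problem Setting and Preliminary Results

A *relaxed control* is a measurable map $u$ from $[0,T]$ to the probability simplex in $R^m$. It generates the state equation $\dot x=f_{u(t)}(x)$, where $f_\eta:=\sum_a\eta_af_a$ for $\eta\in R^m$. We identify a schedule with the control $\sigma(t)=e_{v(t)}$, where the $e_a$ are the unit vectors, and we write $N(\sigma)$ for its number of switchings. The following is assumed throughout.

**Assumption 1.** The functions $f_a$ and $L$ are $C^2$. The trajectories of all relaxed controls exist on $[0,T]$ and lie in one bounded set.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and $\mu$ for Lebesgue measure. The letter $K$ denotes constants, not always the same, that are independent of the controls and mesh sizes being varied.

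### A. Optimality Functions

Let $H_a(x,p)=p\cdot f_a(x)+L(x)$ and $X_a=(\partial_pH_a,-\partial_xH_a)$, and define $H_\eta$ and $X_\eta$ by linearity. Vector fields act on functions by differentiation. The state and costate $z^u=(x^u,p^u)$ solve
$$\dot z=X_{u(t)}(z),\qquad x(0)=x_0,\quad p(T)=0. \tag{3}$$
Put $h^u_a(t)=p^u(t)\cdot f_a(x^u(t))$. The optimality function of [1] and its integrated counterpart are
$$D_\sigma=-\operatorname*{ess\,sup}_t\Big(h^\sigma_{v(t)}(t)-\min_a h^\sigma_a(t)\Big),\qquad \Gamma(u)=\int_0^T\Big(h^u\cdot u-\min_ah^u_a\Big)dt. \tag{4}$$
Thus $0\le\Gamma(\sigma)\le T|D_\sigma|$, and $\Gamma(u)=0$ is the minimum principle. We use the distance
$$d(u,u')=\|y\|,\qquad y(t)=\int_0^t(u'-u)\,ds. \tag{5}$$
By the Arzelà–Ascoli theorem, the relaxed controls form a compact space under $d$, and $d$-convergence is weak convergence in $L^2$. Limits of controls refer to this distance.

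**Lemma 1.**

(a) The function $h^u$ is $K$-Lipschitz in time, $|h^u(t)|\le K(T-t)$, and
$$|J(u')-J(u)|+\|h^{u'}-h^u\|_\infty\le K\int_0^T(T-t)|u'-u|\,dt.$$

(b) We have $J(u')-J(u)=\int_0^1\langle h^{u+s(u'-u)},u'-u\rangle\, ds$. This differs from $\langle h^u,u'-u\rangle$ by at most $K\|u'-u\|_{L^1}^2$.

(c) The function $\tilde h^u(t):=h^u(t)/(T-t)$ extends continuously to $t=T$. The quantities $J(u)$, $\Gamma(u)$ and $\tilde h^u\in C([0,T];R^m)$ depend continuously on $u$.

The proof is in the appendix.

### B. Variations among Commuting Modes

For $P\subset V$, let $Y_P$ be the span of the vectors $e_a-e_b$ with $a,b\in P$, and let $\Pi_P$ be the orthogonal projection onto it. We call $P$ *commuting* if the Lie bracket $[f_\eta,f_{\eta'}]$ vanishes identically for all $\eta,\eta'\in Y_P$. Every pair of modes is commuting in this sense. So is all of $V$ when $f_a(x)=f_0(x)+b_a$.

If $P$ is commuting and $\eta,\eta'\in Y_P$, then $X_{\eta'}H_\eta=0$, and hence $[X_\eta,X_{\eta'}]=0$. In particular $X_aH_\eta$ is the same for all $a\in P$, and we define the *Kelley form*
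$$Q_\eta:=-X_\eta X_aH_\eta,\qquad \eta\in Y_P.$$

Let $\Pi(t)$ be a symmetric $C^1$ matrix function with range in $Y_V$. We call $u'$ a *$\Pi$-variation* of $u$ if, for almost every $t$ with $u'(t)\ne u(t)$, there is a commuting set $P$ with $u'(t)-u(t)\in Y_P$ and $\Pi(t)=\Pi_P$. Put $\psi^u=\frac{d}{dt}(\Pi h^u)$. Since $h^u(T)=0$, integration by parts gives
$$\langle h^u,\dot y\rangle=-\langle\psi^u,y\rangle\qquad\text{if } y(0)=0\text{ and }\Pi\dot y=\dot y. \tag{6}$$

**Lemma 2.** Fix such a function $\Pi$.

(a) If $u'$ is a $\Pi$-variation of $u$, then $\|\psi^{u'}-\psi^u\|\le Kd(u,u')$ and
$$|J(u')-J(u)-\langle h^u,u'-u\rangle|\le Kd(u,u')^2. \tag{7}$$

(b) For each $u$ there are a bounded matrix function $R$ and a linear map $\Lambda:L^2\to L^2$ with the following property. Suppose that the $u_j$ are $\Pi$-variations of $u$, that $0<\epsilon_j\to0$, and that $w_j:=\epsilon_j^{-1}\int_0^\cdot(u_j-u)$ converges weakly to $w$ in $L^2$. Then
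$$\epsilon_j^{-1}(\psi^u-\psi^{u_j})-Rw_j\to\Lambda w\quad\text{in }L^2.$$
On an interval where $\Pi=\Pi_P$ for a commuting set $P$ that supports $u$, we have $\eta\cdot R(t)\eta=Q_\eta(z^u(t))$ for $\eta\in Y_P$.

The proof is in the appendix.

## III. A Sufficient-Descent Algorithm with Mode Exchanges

Fix $\alpha,\beta\in(0,1)$. A *mesh size* is a number $\delta=2^{-i}T$ with $i\ge0$ an integer. It divides $[0,T]$ into *cells* of length $\delta$. Both procedures below take a schedule $\sigma$, with mode function $v$, and a mesh size $\delta$. Both return a schedule $\sigma'$.

Let $P$ be commuting. A *block* is a set of the form $\{t\text{ in a given cell}:v(t)=a\}$ with $a\in P$. Let $\mathcal W_P$ consist of the relaxed controls that are constant and supported in $P$ on each block, and equal to $\sigma$ elsewhere. This is a finite-dimensional polytope containing $\sigma$, and it increases with $P$. Define
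$$M_\lambda(u)=\langle h^\sigma,u-\sigma\rangle+\frac{d(u,\sigma)^2}{2\lambda},\qquad \Theta(\sigma,\delta)=-\min_{P\text{ commuting}}\ \min_{u\in\mathcal W_P}M_1(u)\ \ge0. \tag{8}$$

A control $u\in\mathcal W_P$ is *rounded* to a schedule $\sigma'$ as follows. Join the intervals of a block $B$ end to end into a circle. Cut the circle into consecutive arcs of lengths $u_b\mu(B)$, $b\in P$, and assign mode $b$ to the corresponding arc. The average of this pattern over all rotations is $u$. Choose a rotation that minimizes $\int_Bh^\sigma\cdot\sigma'$, and leave $\sigma$ unchanged outside the blocks. Since $\sigma'$ and $u$ have equal integrals over every cell,
$$\langle h^\sigma,\sigma'-u\rangle\le0,\qquad d(\sigma',u)\le K\delta. \tag{9}$$

**Exchange procedure for $P$.** For $\lambda=1,\beta,\beta^2,\dots$, find a minimizer $u$ of $M_\lambda$ on $\mathcal W_P$ and round it to $\sigma'$. Stop as soon as
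$$J(\sigma')-J(\sigma)\le M_\lambda(u)+\delta^2/\lambda. \tag{10}$$

For the second procedure, let $t^+$ be the right endpoint of the cell containing $t$. In each cell choose a *target mode* minimizing $h^\sigma_a(t^+)$, and define the step function $\varphi(t)=h^\sigma_{v(t)}(t^+)-\min_ah^\sigma_a(t^+)$.

**Insertion procedure.** For $\lambda=1,\beta,\beta^2,\dots$, find the least $\tau\ge\delta/\lambda$ with $\mu\{\varphi>\tau\}\le\lambda\tau$. Let $S$ be $\{\varphi>\tau\}$ together with the largest initial part of $\{\varphi=\tau\}$ that keeps $\mu(S)\le\lambda\tau$. Obtain $\sigma'$ by using the target modes on $S$. Stop as soon as
$$J(\sigma')-J(\sigma)\le-\alpha\tau\mu(S). \tag{11}$$

**Algorithm 1.**

*Step 0:* Choose a schedule $\sigma_0$ and a mesh size $\delta_0$. Set $k=0$.

*Step 1:* Apply the exchange procedure to $(\sigma_k,\delta_k)$ for each maximal commuting set. Among the outputs and $\sigma_k$ itself, let $\sigma_k'$ have the least cost.

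*Step 2:* Obtain $\sigma_{k+1}$ by applying the insertion procedure to $(\sigma_k',\delta_k)$.

*Step 3:* If $J(\sigma_k)-J(\sigma_{k+1})<\delta_k^2$, set $\delta_{k+1}=\delta_k/2$. Otherwise set $\delta_{k+1}=\delta_k$. Increase $k$ and return to Step 1. □

**Remark 1.** The algorithm is conceptual in the sense of [17]: integrations and finite-dimensional minimizations are taken to be exact. By the next lemma, an iteration needs two costate integrations, a bounded number of cost evaluations, and a bounded number of convex quadratic programs with $O(1/\delta_k)$ variables. It uses no second derivatives and no Lipschitz constants.

**Lemma 3.** There is $\underline\lambda>0$, independent of $\sigma$ and $\delta$, such that both procedures stop with $\lambda\ge\underline\lambda$. Every trial schedule satisfies
$$N(\sigma')\le N(\sigma)+K/\delta,\qquad d(\sigma',\sigma)^2\le K(\Gamma(\sigma)+\delta). \tag{12}$$
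The output of the exchange procedure satisfies
$$J(\sigma')-J(\sigma)\le\underline\lambda\min_{\mathcal W_P}M_1+K\delta^2. \tag{13}$$
The output of the insertion procedure satisfies $J(\sigma')\le J(\sigma)$ and
$$D_{\sigma'}^2\le K\big(J(\sigma)-J(\sigma')+\delta^2\big). \tag{14}$$

*Proof.* New switching times are grid points or cuts. An exchange makes at most $m^2$ cuts per cell, and an insertion makes at most one in total. This bounds $N(\sigma')$.

Consider the exchange procedure. By (9), and by (7) with $\Pi\equiv\Pi_P$,
$$J(\sigma')-J(\sigma)\le\langle h^\sigma,u-\sigma\rangle+K\big(d(u,\sigma)^2+\delta^2\big).$$
Thus (10) holds once $\lambda\le1/(2K)$. For $u'\in\mathcal W_P$ we have $M_\lambda(\sigma+\lambda(u'-\sigma))=\lambda M_1(u')$, so (13) follows. Also $M_\lambda(u)\le0$ gives $d(u,\sigma)^2\le2\Gamma(\sigma)$, which with (9) proves the distance bound in (12).

Consider the insertion procedure. By Lemma 1(a), $\langle h^\sigma,\sigma'-\sigma\rangle\le-(\tau-K\delta)\mu(S)$. Both $\delta$ and $\mu(S)$ are at most $\lambda\tau$, so Lemma 1(b) gives
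$$J(\sigma')-J(\sigma)\le-(1-K\lambda)\tau\mu(S).$$
Thus (11) holds once $\lambda\le(1-\alpha)/K$. The distance bound follows from
$$\mu(S)^2\le\tau\mu(S)\le\int_S\varphi\le\Gamma(\sigma)+K\delta.$$

At almost every $t$, the mode of $\sigma'$ minimizes $h^\sigma_a(t^+)$ to within $\tau$. Lemma 1(a) therefore gives $|D_{\sigma'}|\le\tau+K\delta+K\mu(S)\le K\tau$. If $\tau=\delta/\lambda$, this proves (14). Otherwise the minimality of $\tau$ implies $\mu\{\varphi\ge\tau\}\ge\lambda\tau$, so $\mu(S)=\lambda\tau$. Then (11) gives $\alpha\underline\lambda\tau^2\le J(\sigma)-J(\sigma')$, and (14) follows again. ■

**Proposition 1.** Under Assumption 1 there is $c>0$ such that, on every run of Algorithm 1, the costs $J(\sigma_k)$ are nonincreasing and $W_k:=J(\sigma_k)+\delta_k^2$ satisfies
$$W_k-W_{k+1}\ge c\big(D_{\sigma_{k+1}}^2+\delta_k^2\big). \tag{15}$$
Consequently $\sum_{k\ge1}D_{\sigma_k}^2\le(W_0-\inf J)/c$, and $\delta_k\to0$. The iterates have accumulation points, and each of them satisfies the minimum principle.

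*Proof.* Let $\Delta_k=J(\sigma_k)-J(\sigma_{k+1})$. Neither Step 1 nor Step 2 increases the cost, so (14) gives $D_{\sigma_{k+1}}^2\le K(\Delta_k+\delta_k^2)$. In both cases of Step 3 we have $W_k-W_{k+1}\ge\frac12(\Delta_k+\delta_k^2)$. This proves (15), which can be summed because $J$ is bounded below. The last assertion follows from compactness, the continuity of $\Gamma$, and $\Gamma(\sigma_k)\le T|D_{\sigma_k}|$. ■

## IV. Linear Convergence in the Presence of Sliding Modes

Fix a relaxed control $u^*$, and mark the associated quantities by a star. Put $E(u)=J(u)-J(u^*)$ and $V^*(t)=\operatorname{argmin}_a\tilde h^*_a(t)$. For $t<T$, this is the set of modes that minimize the Hamiltonian.

**Assumption 2.**

(i) There are $\kappa,r>0$ such that $E(u)\ge\kappa\, d(u,u^*)^2$ whenever $d(u,u^*)\le r$.

(ii) Either $V$ is commuting, or $V^*(t)$ has at most two elements for every $t\in[0,T]$.

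(iii) Suppose that $t\in[0,T]$, $C\subset V^*(t)$, and $X_aH_\eta(z^*(t))=0$ for all $a\in C$ and $\eta\in Y_C$. Then $Q_\eta(z^*(t))\ge0$ for all $\eta\in Y_C$.

**Remark 2.** Part (i) is growth of the type studied in [16], here without an endpoint term and on a $d$-neighborhood. Part (ii) always holds for two modes and for additive inputs. On sliding arcs, part (iii) is the classical necessary condition of Kelley and Goh [15]. We require it at tangential ties as well, and it imposes nothing at a transversal switching. The set of ties is not assumed to be a finite union of intervals and points.

We first show that, on a mesh that is not too coarse, the exchange model detects a fixed fraction of the excess cost.

**Proposition 2.** Under Assumptions 1 and 2 there are $c>0$ and $r_1\in(0,r]$ such that, for every schedule $\sigma$ and mesh size $\delta$,
$$d(\sigma,u^*)\le r_1\ \text{ and }\ \delta^2\le cE(\sigma)\quad\Longrightarrow\quad\Theta(\sigma,\delta)\ge cE(\sigma). \tag{16}$$

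*Proof.* Since $u^*$ is a local minimizer, Lemma 1(b) gives $\Gamma(u^*)=0$. Thus $u^*(t)$ is supported in $V^*(t)$ almost everywhere.

There are finitely many disjoint closed intervals $I_i$ of positive length, with endpoints at dyadic multiples of $T$, and commuting sets $P_i$, with two properties: $V^*(t)\subset P_i$ on $I_i$, and $V^*(t)$ is a singleton on the closure of $[0,T]\setminus\bigcup_iI_i$. If $V$ is commuting, take $I_1=[0,T]$ and $P_1=V$. Otherwise the sets $\{t:V^*(t)=P\}$, $|P|=2$, are compact and disjoint, and $V^*(t)\subset P$ near each of them. Cover them by the relative interiors of short intervals, and merge intervals that meet.

Call the components of $[0,T]\setminus\bigcup_iI_i$ *gaps*. Put $P(t)=P_i$ on $I_i$, and put $P(t)=V^*(t)$ on each gap, where this set is constant. Let $\mathcal A$ be the set of controls supported in $P(t)$ almost everywhere. Choose $\Pi$ as in Section II.B with $\Pi=\Pi_{P_i}$ on $I_i$. Each member of $\mathcal A$ equals $u^*$ on the gaps and is a $\Pi$-variation of $u^*$. Moreover,
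$$\tfrac{d}{dt}(h^*_a-h^*_b)=X_aH_{e_a-e_b}(z^*)\quad\text{is Lipschitz on }I_i\text{ for }a,b\in P_i. \tag{17}$$

Suppose that the proposition is false. Then there are schedules $\sigma_j\to u^*$ and mesh sizes $\delta_j$, unrelated to the iterates of the algorithm, such that
$$0<\epsilon_j:=E(\sigma_j)^{1/2}\to0,\qquad\delta_j=o(\epsilon_j),\qquad\Theta_j:=\Theta(\sigma_j,\delta_j)=o(\epsilon_j^2).$$
For large $j$ the endpoints of the $I_i$ are grid points. Evaluating $M_1$ at $\sigma_j+s(u-\sigma_j)$ gives
$$\langle h^{\sigma_j},u-\sigma_j\rangle\ge-\Theta_j/s-s\,d(u,\sigma_j)^2/2 \tag{18}$$
for every commuting $P$, every $u\in\mathcal W_P$ and every $s\in(0,1]$.

*Step 1: Reduction to $\mathcal A$.* Let $F_j$ be the set where the mode of $\sigma_j$ lies outside $P(t)$. For a set $F$, write $\nu(F)=\int_F(T-t)\,dt$. Two controls that differ only on $F$ satisfy
$$d(u,u')^2\le2\int_0^T\mu(F\cap[0,t])^2dt\le2T\nu(F).$$

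In each cell select a mode $a$ that belongs to $V^*$ at the midpoint. By compactness and Lemma 1(c), there is $\gamma>0$ such that, for large $j$, we have $h^{\sigma_j}_b-h^{\sigma_j}_a\ge\gamma(T-t)$ on the cell for all $b\notin P(t)$.

For a pair $(a,b)$, let $F\subset F_j$ be the part where $a$ is selected and $b$ is scheduled. Replacing $b$ by $a$ on $F$ gives a member of $\mathcal W_{\{a,b\}}$. By (18), $\gamma\nu(F)\le\Theta_j/s+sT\nu(F)$. Taking $s=\min\{1,\gamma/(2T)\}$ and summing over the pairs yields $\nu(F_j)=o(\epsilon_j^2)$.

Let $u_j\in\mathcal A$ result from all these replacements, and put $y_j=\int_0^\cdot(u_j-u^*)$. Then $u_j\to u^*$. Lemma 1(a) and Assumption 2(i) give
$$E(u_j)=\epsilon_j^2+o(\epsilon_j^2),\qquad\|h^{u_j}-h^{\sigma_j}\|_\infty=o(\epsilon_j^2),\qquad\|y_j\|=O(\epsilon_j). \tag{19}$$

*Step 2: Removal of the mesh.* We claim that
$$\langle h^{u_j},u_j'-u_j\rangle\ge-o(\epsilon_j^2)\quad\text{whenever }u'_j\in\mathcal A\text{ and }\|u_j'-u^*\|_{L^1}=O(\epsilon_j). \tag{20}$$
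Let a bar denote averaging over cells. The control equal to $\bar u_j'$ on $I_i\setminus F_j$ and to $\sigma_j$ elsewhere belongs to $\mathcal W_{P_i}$. Off $F_j$, its difference from $\sigma_j$ is $1_{I_i}(\bar u_j'-u_j)$.

The primitive of this last function has norm $O(\epsilon_j)$. Indeed, $\bar u_j'-u_j'$ contributes $O(\delta_j)$, and $u_j'-u^*$ contributes $O(\epsilon_j)$. For $u^*-u_j$ we use (19) and the bound $|y_j|\le K\|y_j\|$ at endpoints of $I_i$ in $(0,T)$, which holds because $y_j$ is constant on each gap. The set $F_j$ changes the primitive by $o(\epsilon_j)$ in norm.

Apply (18) to this control, divide by $\epsilon_j^2$, and let $j\to\infty$ and then $s\to0$. Sum over $i$, and use (19), $\nu(F_j)=o(\epsilon_j^2)$ and $|h^{\sigma_j}(t)|\le K(T-t)$. We obtain $\langle h^{u_j},\bar u_j'-u_j\rangle\ge-o(\epsilon_j^2)$. It remains to estimate
$$\langle h^{u_j},\bar u_j'-u_j'\rangle=\langle h^{u_j}-h^*,\bar u_j'-u_j'\rangle+\langle\bar h^*-h^*,u_j'-u^*\rangle+\langle h^*,\bar u^*-u^*\rangle.$$
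The first term is $O(\epsilon_j\delta_j)$ by (6) and Lemma 2(a). The second is $O(\epsilon_j\delta_j)$ because $h^*$ is Lipschitz.

The integrand of the third term vanishes on the gaps. On a cell in $I_i$, it is bounded by the largest $|h_a^*-h_b^*|$ over the modes $a,b$ that $u^*$ uses in that cell. For such a pair, $\phi=h_a^*-h_b^*$ takes both a nonpositive and a nonnegative value inside the cell, so it has a zero $t'$ there. By (17), $\int_{\rm cell}|\phi|\le\delta_j^2|\dot\phi(t')|+K\delta_j^3$. For a fixed pair, order the zeros chosen in $I_i$. Rolle's theorem and (17) bound $|\dot\phi|$ at each of them, except the last, by $K$ times the distance to the next. Hence $\sum|\dot\phi(t')|\le K$, and the third term is $O(\delta_j^2)$. This proves (20).

*Step 3: Passage to the limit.* By (19) and (7), we may pass to a subsequence along which
$$w_j:=y_j/\epsilon_j\rightharpoonup w,\qquad\epsilon_j^{-2}\langle h^*,u_j-u^*\rangle\to\ell,\qquad\langle w_j-w,R(w_j-w)\rangle\to\rho.$$
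Here $R$ and $\Lambda$ come from Lemma 2(b) at $u^*$. Put
$$g=Rw+\Lambda w,\qquad q=\langle g,w\rangle,\qquad G(t)=\int_t^Tg.$$
By Lemma 2(b), $\epsilon_j^{-1}\Pi(h^{u_j}-h^*)\to G$ uniformly. By the same lemma and (6), for each $s\in[0,1]$,
$$\epsilon_j^{-2}\langle h^{u^*+s(u_j-u^*)}-h^*,u_j-u^*\rangle\to s(q+\rho).$$
The left side is uniformly bounded by Lemma 2(a). Integrating in $s$ and using Lemma 1(b) and (19), we get
$$\ell+\tfrac12(q+\rho)=1. \tag{21}$$
For every sequence $u_j'$ allowed in (20), that inequality now becomes
$$\liminf_j\ \epsilon_j^{-2}\langle h^*+\epsilon_jG,u_j'-u^*\rangle\ge c_0:=\ell+q+\rho. \tag{22}$$

*Step 4: Proof that $\rho\ge0$.* A *half-neighborhood* of $t_0\in I_i$ is a subinterval $O$ of $I_i$ with $t_0$ as an endpoint. Fix $t_0$ and a side. Among the modes of $P_i$ that minimize $h_a^*(t_0)$, let $C$ consist of those with the least derivative in the direction of $O$. These derivatives are compared through (17). Then $C$ satisfies the hypothesis of Assumption 2(iii), including when $t_0=T$. For small $O$ there is $\gamma_1>0$ with
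$$h^*_b(t)-\min_ah^*_a(t)\ge\gamma_1|t-t_0|,\qquad t\in O,\ b\in P_i\setminus C. \tag{23}$$
In particular, $u^*$ is supported in $C$ on $O$.

The density $\sum_{b\notin C}u_{j,b}$ lies in $[0,1]$. By (23), its integral against $|t-t_0|$ over $O$ is $O(\epsilon_j^2)$, so its integral over $O$ is $O(\epsilon_j)$. Hence the components $w_{j,b}$, $b\notin C$, have uniformly bounded variation on $O$. Since the components of $w_j$ sum to zero, the same is true of $w_j-\Pi_Cw_j$. By Helly's theorem, this part of $w_j$ converges strongly in $L^2(O)$.

Given $\chi>0$, Assumption 2(iii) and continuity give $\eta\cdot R(t)\eta\ge-\chi|\eta|^2$ for $\eta\in Y_C$ on small $O$. Therefore
$$\int_O(w_j-w)\cdot R(w_j-w)\ge-\chi\int_O|w_j-w|^2-o(1).$$
By compactness (Cousin's lemma), each $I_i$ can be partitioned into finitely many half-neighborhoods, each as small as its base point requires. On the gaps, $w_j$ is constant and so converges strongly. Summing gives $\rho\ge-\chi\sup_j\|w_j-w\|^2$. Since $\chi$ is arbitrary, $\rho\ge0$.

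*Step 5: The modes used by $u^*$.* Keep $t_0$, its side and $C$ as above. Let $C_0$ be the set of minimizers of $G_a(t_0)$ over $C$, and let $C_1=C\setminus C_0$. We claim that $u^*$ is supported in $C_0$ on small $O$.

Suppose instead that $u^*$ gives positive total weight to $C_1$ on every $O$. There is $\gamma_2>0$ such that $G_a-G_b\ge\gamma_2$ on all small $O$, for $a\in C_1$ and $b\in C_0$. Let $\phi=\min_{C_0}h^*-\min_{C_1}h^*$. Then $\phi(t_0)=0$. Given $\chi>0$, (17) lets us shrink $O$ so that $\phi$ is $\chi$-Lipschitz on it.

For $\xi>0$ and large $j$, we construct $u_j'$ from $u^*$ by moving total weight $\xi\epsilon_j$ from $C_1$ to a mode of $C_0$ with least $h^*(t)$. Weight moved at time $t$ changes $h^*\cdot u$ at the rate $\phi(t)$. There are two cases.

- If $\phi\le0$ on $O$, then $\phi=0$ almost everywhere that $C_1$ is used. We move a suitable constant fraction of its weight.
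- Otherwise $\phi>0$ on an interval adjacent to a zero of $\phi$, and there $u^*$ is supported in $C_1$. We move all the weight on the part of length $\xi\epsilon_j$ next to that zero.

In both cases (22) gives $c_0\le\chi\xi^2/2-\gamma_2\xi$. Taking $\xi=\gamma_2/\chi$ and letting $\chi\to0$ contradicts the finiteness of $c_0$. The claim follows.

*Step 6: Truncation and scaling.* For $\tau>0$, define $G^\tau(t)$ as follows. Sort the components of $G(t)$, keep the smallest, and replace each difference $\Delta$ between consecutive components by $\max\{\Delta-\tau,0\}$. Then
$$G_a\ge G_b\ \Rightarrow\ 0\le G^\tau_a-G^\tau_b\le G_a-G_b,\qquad |G_a-G_b|\le\tau\ \Rightarrow\ G_a^\tau=G_b^\tau. \tag{24}$$
This operation on $R^m$ fixes $0$, is Lipschitz uniformly in $\tau$, and moves each component by at most $m\tau$. Thus $G^\tau(T)=0$, and $-\dot G^\tau\rightharpoonup g$ in $L^2$ as $\tau\to0$.

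Fix $\tau$ and set
$$\mathcal V(\epsilon)=\epsilon^{-2}\min_{u\in\mathcal A}\langle h^*+\epsilon G^\tau,u-u^*\rangle.$$
We show that $\mathcal V(0+)$ exists and is at least $c_0$. The minimization is pointwise in time, and the gaps contribute nothing.

On a small half-neighborhood $O$, (24) shows that all modes of $C_0$ have the same value of $G^\tau$, and that no mode of $C_1$ has a smaller one. By Step 5, for any fixed $a\in C_0$ the pointwise minimum on $O$ equals
$$\Omega_\epsilon(t)=\min_{b\in P_i}\Big[h_b^*(t)-\min_{a'}h^*_{a'}(t)+\epsilon\big(G_b^\tau(t)-G_a^\tau(t)\big)\Big],$$
and it lies in $[-K\epsilon,0]$. The bracket is nonnegative for $b\in C$. By (23), it is also nonnegative for $b\notin C$ when $|t-t_0|\ge K\epsilon/\gamma_1$. Hence the functions $s\mapsto\epsilon^{-1}\Omega_\epsilon(t_0\pm\epsilon s)$ are uniformly bounded and have uniformly bounded support. They converge pointwise, by (17) and the continuity of $G^\tau$. So $\epsilon^{-2}\int_O\Omega_\epsilon$ converges. A finite partition as in Step 4 shows that $\mathcal V(0+)$ exists.

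Choose the minimizing control $u^\epsilon$ to equal $u^*$ wherever $\Omega_\epsilon=0$. Then $\|u^\epsilon-u^*\|_{L^1}=O(\epsilon)$. Elsewhere $u^\epsilon$ uses a mode whose value of $G^\tau$ is strictly below those of the modes used by $u^*$. By (24), $\langle G,u^\epsilon-u^*\rangle\le\langle G^\tau,u^\epsilon-u^*\rangle$. Taking $u_j'=u^{\epsilon_j}$ in (22) gives $\mathcal V(0+)\ge c_0$.

Finally, for any $\theta>0$ the definition of $\mathcal V$ gives
$$\epsilon_j^{-2}\langle h^*+\theta\epsilon_jG^\tau,u_j-u^*\rangle\ge\theta^2\,\mathcal V(\theta\epsilon_j).$$
The left side tends to $\ell-\theta\langle\dot G^\tau,w\rangle$. Letting $j\to\infty$ and then $\tau\to0$, we obtain
$$\ell+\theta q\ge\theta^2(\ell+q+\rho)\qquad\text{for all }\theta>0. \tag{25}$$
At $\theta=1$ this gives $\rho\le0$, so $\rho=0$ by Step 4. Equality therefore holds in (25) at $\theta=1$, and the derivatives of the two sides must agree there. This means that $2\ell+q=0$, which contradicts (21). ■

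We can now establish the main result.

**Proposition 3.** Let Assumptions 1 and 2 hold. There is $r_0>0$ such that the following is true for every run of Algorithm 1 with $d(\sigma_{k_0},u^*)+\delta_{k_0}\le r_0$ for some $k_0$. In particular, it is true for every run having $u^*$ as an accumulation point.

1) There are $K>0$ and $\omega\in(0,1)$, which may depend on the run, such that for all $k\ge k_0$ we have $E(\sigma_k)\ge0$ and
$$E(\sigma_k)+D_{\sigma_k}^2+d(\sigma_k,u^*)^2\le K\omega^k,\qquad E(\sigma_k)\le\frac{K}{(N(\sigma_k)+1)^2}. \tag{26}$$

2) The accuracy $E(\sigma_k)\le\epsilon$ is reached after $O(\log(1/\epsilon))$ iterations. All schedules generated until then, including the trial schedules, have $O(\epsilon^{-1/2})$ switchings in total.

3) If $u^*$ has a sliding mode, there is $c'>0$ such that every schedule $\sigma$ with $d(\sigma,u^*)\le r$ satisfies $E(\sigma)\ge c'(N(\sigma)+1)^{-2}$.

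*Proof.* Take $c$ and $r_1$ from Proposition 2. The function $\Gamma$ is continuous and vanishes at $u^*$. Two applications of (12) therefore give $r_2\in(0,r_1]$ such that $d(\sigma_k,u^*)\le r_2$ and $\delta_k\le r_2$ imply $d(\sigma_{k+1},u^*)\le r_1$. Choose $r_0\le r_2$ so that $E\le\kappa r_2^2$ within distance $r_0$ of $u^*$.

If $k\ge k_0$ and $d(\sigma_k,u^*)\le r_2$, then Assumption 2(i) applies to $\sigma_{k+1}$. Since the costs are nonincreasing, it gives $d(\sigma_{k+1},u^*)\le r_2$. By induction, all iterates from $k_0$ on remain in this ball. Thus $E_k:=E(\sigma_k)\ge0$ for $k\ge k_0$. If $u^*$ is an accumulation point, a suitable $k_0$ exists because $\delta_k\to0$.

By (13) and (16), $E_k-E_{k+1}\ge\underline\lambda cE_k-K\delta_k^2$ whenever $k\ge k_0$ and $\delta_k^2\le cE_k$. Hence there is $B>0$ such that $E_k\ge B\delta_k^2$ prevents the mesh from being halved. Every halving at an index $k\ge k_0$ thus leaves $E_{k+1}\le4B\delta_{k+1}^2$.

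Such a halving occurs because $\delta_k\to0$. From then on $E_k\le4B\delta_k^2$ at every iteration. An iteration without halving lowers $E_k$ by at least $\delta_k^2$, so each subsequent mesh size is used at most $4B+1$ times. It follows that $\delta_k$ decays geometrically. By (12),
$$N(\sigma_{k+1})\le N(\sigma_0)+K\sum_{i\le k}\delta_i^{-1}\le K/\delta_k,$$
and the same bound holds for the trial schedules of iteration $k$. Together with (14) and Assumption 2(i), these facts prove part 1.

After that first halving, $E_k>\epsilon$ implies $\delta_k^{-1}\le(4B/\epsilon)^{1/2}$. Each iteration generates a bounded number of trial schedules, so summing a geometric series proves part 2.

For part 3, choose a mode $a$, a number $\gamma>0$ and a set $F$ of positive measure on which $\gamma\le u_a^*\le1-\gamma$. Let $y=\int_0^\cdot(\sigma_a-u_a^*)$, where $\sigma_a$ is the $a$-th component of $\sigma$. On an interval $I$ where $\sigma$ is constant, $y$ is monotone and $|y(t')-y(t)|\ge\gamma\mu(F\cap[t,t'])$ for $t<t'$. If $l:=\mu(F\cap I)>0$, then
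$$\int_Iy^2\ge\frac1{2l}\iint_{(F\cap I)^2}\big(y(t)-y(t')\big)^2\,dt\,dt'\ge\frac{\gamma^2l^3}{12}.$$
Summing over the $N(\sigma)+1$ intervals and using the convexity of $l^3$ gives
$$d(\sigma,u^*)^2\ge\frac{\gamma^2\mu(F)^3}{12(N(\sigma)+1)^2}.$$
Assumption 2(i) completes the proof. ■

**Remark 3.** Consider a method that adds a bounded number of switchings per iteration. By part 3, it cannot approach a minimizer that has a sliding mode and satisfies Assumption 2 with excess cost of smaller order than $k^{-2}$. Changing many modes at once is therefore necessary for a linear rate there.

## V. Examples

In both examples below, the linear rate holds from every initial schedule and mesh size.

**Linear dynamics.** Let $f_a(x)=Ax+b_a$ with affinely independent vectors $b_a$, and suppose that $\nabla^2L\succeq cI$ for some $c>0$. Then $V$ is commuting, and $Q_\eta=b_\eta\cdot\nabla^2L\,b_\eta\ge0$, where $b_\eta=\sum_a\eta_ab_a$. At a relaxed minimizer $u^*$, convexity gives $E(u)\ge\frac c2\|x^u-x^*\|^2$. With $y=\int_0^\cdot(u-u^*)$ we have
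$$b_{y(t)}=(x^u-x^*)(t)-\int_0^tA(x^u-x^*)\,ds,$$
so $d(u,u^*)\le K\|x^u-x^*\|$. Thus Assumption 2 holds. By convexity, $u^*$ is the only control with $\Gamma=0$, and Propositions 1 and 3 apply to every run. Any number of the modes may slide simultaneously.

**A single tank.** Take $\dot x=v-\sqrt x$ with $v\in\{1,2\}$, $x(0)=2$, $L=2(x-3)^2$ and $T=20$. This is the one-tank version of the example in [1]. Trajectories stay in $[1,4]$, so the square root can be modified near zero to meet Assumption 1. Let $u^*$ use $v=2$ until $x=3$, which occurs before $t=4$, and then slide with mean inflow $\sqrt3$.

Before the sliding begins, every trajectory satisfies $x\le x^*\le3$. Afterwards $x^*=3$. Hence $E(u)\ge2\|x^u-x^*\|^2$, and the integrated state equation gives Assumption 2(i) as above. Part (ii) holds because there are two modes. At ties we have $p=0$ and $Q_{e_2-e_1}=4$, so part (iii) holds.

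It remains to show that $u^*$ is the only control with $\Gamma=0$. For such a control let $\tilde p(t)=p(t)\exp\big(-\int_0^t(2\sqrt x)^{-1}\big)$. Then $\tilde p(T)=0$, and the derivative of $\tilde p$ has the sign of $3-x$. The control uses $v=2$ where $\tilde p<0$ and $v=1$ where $\tilde p>0$.

At the start of an excursion above $3$ we must have $\tilde p\le0$. Then $\tilde p$ decreases and $v=2$ until time $T$, which contradicts $\tilde p(T)=0$. So $x\le3$ throughout. Consequently $\tilde p<0$ and $v=2$ whenever $x<3$ and $t<T$, and this forces $u=u^*$.

**Limitations.** Our results concern Algorithm 1, not the unmodified algorithm of [1]. In the two-tank problem of [1], the input reaches the penalized state through two integrations, and Assumption 2(i) is not to be expected. Proposition 1 applies to that problem, but we claim no linear rate for it. We have not treated dwell-time constraints, estimated the arithmetic cost of the quadratic programs, or run simulations.

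## VI. Appendix

*Proof of Lemma 1.* Assumption 1 and Gronwall's inequality show that the $z^u$ are uniformly bounded and uniformly Lipschitz. Since $p^u(T)=0$, we have $|p^u(t)|\le K(T-t)$. This proves the first two claims in (a).

Put $\vartheta(t)=\int_0^t|u'-u|$ and $\nu=\int_0^T\vartheta=\int_0^T(T-t)|u'-u|$. Gronwall's inequality gives $|x^{u'}(t)-x^u(t)|\le K\vartheta(t)$, so $|J(u')-J(u)|\le K\nu$. The equation for $p^{u'}-p^u$ has a forcing term bounded by $K\big(\vartheta(t)+(T-t)|u'-u|\big)$. Hence $\|p^{u'}-p^u\|_\infty\le K\nu$. As $(T-t)\vartheta(t)\le\nu$, the bound on $h^{u'}-h^u$ follows.

For (b), let $u_s=u+s(u'-u)$ and $\xi=\partial_sx^{u_s}$. Then $\xi(0)=0$ and $\dot\xi=Df_{u_s}\xi+f_{u'-u}$, so
$$\tfrac d{dt}(p^{u_s}\cdot\xi)=-\nabla L\cdot\xi+h^{u_s}\cdot(u'-u).$$
Integration in $t$ and $s$ gives the formula. The remainder bound follows from (a).

For (c), let $u_j\to u$. By weak convergence, every uniform subsequential limit of $z^{u_j}$ solves (3) for $u$. That solution is unique, so $z^{u_j}\to z^u$ uniformly. This gives the continuity of $J$ and $\Gamma$. Finally, $p^u(t)/(T-t)=\nabla L(x^u(T))+O(T-t)$ uniformly in $u$, which gives the assertions about $\tilde h^u$. ■

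*Proof of Lemma 2.* Write $z=z^u$, $z'=z^{u'}$, $y=\int_0^\cdot(u'-u)$ and $\eta=\Pi y$. Following Goh, set $\zeta=z'-z-X_\eta(z')$. Since $\Pi\dot y=\dot y$,
$$\dot\zeta=X_u(z')-X_u(z)-X_{\dot\Pi y}(z')-(DX_\eta\, X_u)(z')-(DX_\eta\, X_{\dot y})(z'). \tag{27}$$
The state component of $\zeta$ vanishes at $0$. Its costate component vanishes at $T$, because $\eta\in Y_V$ makes the costate component of $X_\eta$ linear in $p$. The state part of (27) does not involve the costate. Applying Gronwall's inequality forward to the state part and then backward to the costate part gives
$$\|\zeta\|_\infty+\|\dot\zeta\|+\|z'-z\|\le K\|y\|. \tag{28}$$

For $\xi\in R^m$ we have $\xi\cdot\Pi h^{u'}=H_{\Pi\xi}(z')$. Commutation gives $X_{\dot y}H_{\Pi\xi}=0$ for almost every $t$. Therefore $\psi^{u'}(t)=\Psi(t,z'(t))$ and $\psi^u(t)=\Psi(t,z(t))$, where
$$\xi\cdot\Psi(t,\cdot)=H_{\dot\Pi(t)\xi}+X_{u(t)}H_{\Pi(t)\xi}.$$
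The map $\Psi(t,\cdot)$ is a combination of finitely many fixed $C^1$ functions with bounded coefficients. So (28) gives $\|\psi^{u'}-\psi^u\|\le K\|y\|$. Applying this to $u+s(u'-u)$ and using (6) and Lemma 1(b) proves (7).

For (b), use the same notation with $u'=u_j$ and an index $j$. The $y_j$ are uniformly Lipschitz and tend to zero in $L^2$. Hence $y_j\to0$ and $z_j\to z$ uniformly. By (28), the functions $\zeta_j/\epsilon_j$ are bounded in $H^1$. Let $\zeta_\infty$ be a weak $H^1$ limit of a subsequence, which is then also its uniform limit.

By commutation, the last product in (27) equals
$$\tfrac12\sum_{a,b}(\eta_a\dot y_b+\eta_b\dot y_a)(DX_a\,X_b)(z'),\qquad\text{and}\qquad\eta_a\dot y_b+\eta_b\dot y_a=\tfrac d{dt}(\eta_a\eta_b)+O(|y|^2).$$
Along our sequence, $\epsilon_j^{-1}\frac d{dt}(\eta_{j,a}\eta_{j,b})$ is bounded in $L^2$. Its primitive is bounded by $K|y_j||w_j|$ and so tends to zero in $L^2$. Thus it converges weakly to zero. The coefficients $(DX_aX_b)(z_j)$ converge uniformly, so the last term of (27), divided by $\epsilon_j$, also converges weakly to zero.

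Dividing (27) by $\epsilon_j$ and passing to the limit now gives
$$\dot\zeta_\infty=DX_u\,(\zeta_\infty+X_{\Pi w})-X_{\dot\Pi w}-DX_{\Pi w}\,X_u,$$
with all fields evaluated at $z(t)$. The state component vanishes at $0$, and the costate component vanishes at $T$. This linear system is triangular, so it has a unique solution, which is linear in $w$. Consequently the whole sequence $\zeta_j/\epsilon_j$ converges uniformly to $\zeta_\infty$.

Finally,
$$\epsilon_j^{-1}(\psi^u-\psi^{u_j})=-\big(D_z\Psi(t,z)+o(1)\big)\big(\zeta_j/\epsilon_j+X_{\Pi w_j}(z_j)\big),$$
where $o(1)$ is uniform in $t$. The asserted limit follows with
$$R(t)\xi=-D_z\Psi(t,z)\,X_{\Pi\xi}(z),\qquad\Lambda w=-D_z\Psi(t,z)\,\zeta_\infty.$$
On an interval where $\Pi=\Pi_P$ and the commuting set $P$ supports $u$, this gives $\eta\cdot R\eta=-X_\eta X_uH_\eta=Q_\eta$ for $\eta\in Y_P$. ■
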